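# Sharp Limits for Fitting Extreme Values by Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Extreme Lasso of Chang, Wang and Allen replaces squared error by the $\gamma$th power of the residuals in order to fit rare, large observations. We determine how much this can achieve. We measure the error of the fitted values in $\ell_q$ norm, for fixed $2\le q<\infty$, in the worst case over fixed designs whose entries may themselves be extreme. With $n$ observations, $p\ge n$ predictors and sparsity $s$, put $N=s\log p$ and $L=\log n$, and assume $N\le n^{1-\delta}$ for a fixed $\delta>0$.

For Gaussian errors the minimax rate is $N^{1/q}L^{1/2-1/q}$. For $q>2$ we find its exact constant when $\log p/\log n$ tends to one or to infinity. Now let $2\le\gamma\le q$ and $N^{q/\gamma}\le n^{1-\delta}$, and impose a compatibility condition on the design. The best-tuned Extreme Lasso then has rate $N^{1/\gamma}L^{1-2/\gamma}$. Best subset selection with the same loss has rate $N^{1/\gamma}L^{1/2-1/\gamma}$, and no global minimizer with a folded concave penalty does better. In contrast, if $N^{q/2}\le n^{1-\delta}$, every procedure that sees the data only through the least squares criterion has worst-case error at least of order $\sqrt N$. We also obtain the minimax, Extreme Lasso and best subset rates for Subbotin errors of any fixed shape $\theta\ge1$.

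**Keywords:** extreme values, Extreme Lasso, minimax lower bounds, sparse regression, Subbotin distribution.

## 1. Introduction

In a fluorescence trace or a record of pollutant levels, a few large observations may matter more than all the others. A regression fit that flattens them is of little use, even when its average error is small. Chang, Wang and Allen [1] proposed the Extreme Lasso for such data. It combines an $\ell_1$ penalty with the loss $|r|^\gamma$, $\gamma>2$, and in their examples it follows spikes that the Lasso ignores.

Their consistency theorems do not quantify this advantage. Those theorems give coefficient error rates no faster than the Lasso's, assume restricted strong convexity, and rely on bounds for the individual entries of the design. The advantage itself is argued through an influence function. It is therefore natural to ask how accurately extreme observations can be fitted at all, how close the Extreme Lasso comes, and whether a better penalty on least squares would have done as well.

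Earlier work answers neighboring questions. For squared prediction error, the minimax rate of sparse regression is known [2, 3]. Sharp constants are known for squared estimation error with Gaussian random designs; Guo et al. [4] prove such a result and note the lack of one for general fixed designs. For $\ell_q$ error, Donoho and Johnstone [5] treat the identity design, and Goldenshluger [6] studies aggregation of given estimators. Yi and Neykov [7] show that a maximum-residual loss can improve on the Lasso, with a gain that comes from uniform noise. Lower bounds for particular methods include those of Zhang, Wainwright and Jordan [8], for least squares with separable penalties on ill-conditioned designs, and those of Bellec [9], for convex penalties. Both concern squared prediction error. We know of no earlier sharp rates for $\ell_q$ prediction error, $q>2$, over general designs.

We find these rates for the Extreme Lasso, for its best subset version, and for the best possible estimator. Two conclusions stand out. First, even under Gaussian noise, leaving least squares can improve the worst-case error by a power of the sparsity, and no choice of penalty can substitute for this. Second, under both Gaussian and matched Subbotin errors, the Extreme Lasso falls short of the optimum by an explicit factor that no tuning removes.

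Section 2 sets out the model and the estimators. Section 3 states the results, and Section 4 specializes them to Gaussian and Subbotin errors. Section 5 discusses what remains open.

## 2. Prediction of Extreme Values

We observe
$$y=\mu+\epsilon,\qquad \mu=X\beta^*,$$
where $X\in\mathbb R^{n\times p}$ is fixed and the support $S$ of $\beta^*$ has at most $s$ elements, $s\ge1$. The errors are independent with Subbotin density proportional to $e^{-|x|^\theta}$. The case $\theta=2$ is Gaussian, and by rescaling it covers any fixed variance.

The numbers $\theta\ge1$, $\gamma\ge2$, $q\in[2,\infty)$ and $\delta\in(0,1)$ are fixed, and constants $c,C>0$ may depend on them. Throughout, $n$ is large and
$$n\le p,\qquad N:=s\log p\le n^{1-\delta}.\tag{2.1}$$
Write $L=\log n$, so that $N\ge L$. Our rates are expressed through
$$\mathcal E(x)=N\,L^{(x/\theta-1)_+}.$$

For fitted values $\hat\mu$, let $v=\hat\mu-\mu$ and define the risk
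$$\mathcal R_q=\big(\mathbb E\|v\|_q^q\big)^{1/q}.$$
The $\ell_2$ norm does not distinguish $N$ errors of size one from a single missed spike of height $\sqrt N$. For $q>2$ the missed spike costs much more.

We use two classes of pairs $(X,\beta^*)$. The class $\mathcal A$ places no restriction on $X$. The class $\mathcal D$ requires $\|X_j\|_2\le1$ for every column, together with the compatibility condition [10]
$$\|\Delta_S\|_1\le2\sqrt s\,\|X\Delta\|_2\quad\text{whenever}\quad\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1.\tag{2.2}$$
A column may have all its mass on one observation. To pass to the usual scaling $\|X_j\|_2\le\sqrt n$, divide the coefficients by $\sqrt n$. The minimax risk over a class $\mathcal C$ is
$$\mathcal M_q(\mathcal C)=\sup_X\ \inf_{\hat\mu}\ \sup_{\beta^*:(X,\beta^*)\in\mathcal C}\mathcal R_q,$$
where $\hat\mu$ ranges over all, possibly randomized, estimators with values in $\mathbb R^n$.

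### 2.1 Sparse Estimators with a Power Loss

We consider $\hat\mu=X\hat\beta$ for three kinds of global minimizer $\hat\beta$.

- The **Extreme Lasso** minimizes $\|y-X\beta\|_\gamma^\gamma+\lambda\|\beta\|_1$. For $\gamma=2$ it is the Lasso.
- The **best subset estimator** of size $k$ minimizes $\|y-X\beta\|_\gamma^\gamma$ subject to $\|\beta\|_0\le k$.
- A **folded concave estimator** minimizes $\|y-X\beta\|_\gamma^\gamma+\sum_j\mathcal P(|\beta_j|)$, where $\mathcal P$ is concave and nondecreasing on $[0,\infty)$ and $\mathcal P(0)=0$. This includes the SCAD and MCP versions used in [1].

## 3. Theoretical Results

We first bound the errors of these estimators and show that the bounds cannot be improved. We then find the minimax risk, and finally the limit for least squares procedures. Proofs are in the Appendix.

### 3.1 Error Bounds for the Power Loss

Let $D(e,u)=|e-u|^\gamma-|e|^\gamma$ and $\psi(e)=\gamma|e|^{\gamma-1}\operatorname{sign}(e)$.

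**Lemma 3.1 (Curvature and Lower Tail of the Loss).** *For all real $e$ and $u$,*
$$D(e,u)\ge-\psi(e)u+c\big(|e|^{\gamma-2}u^2+|u|^\gamma\big).\tag{3.1}$$
*There is also $c_0>0$ such that, for every $a\ge2$ and $\tau=c_0\min(1,a^{\theta-\gamma})$,*
$$\mathbb E\big[e^{-\tau D(\epsilon_1,u)}\,\big|\,|\epsilon_1|\le a\big]\le e^{-c\tau(u^2+|u|^\gamma)}.\tag{3.2}$$

The loss therefore controls $Q(v)=\|v\|_2^2+\|v\|_\gamma^\gamma$. This in turn controls every $\ell_q$ norm, since $\|v\|_q\le Q(v)^{1/(q\wedge\gamma)}$.

**Theorem 3.1 (Upper Bounds).** *Fix $K>0$. There are constants $A,C$, depending also on $K$, for which each of the following holds with probability at least $1-n^{-K}$.*

*(i) For $(X,\beta^*)\in\mathcal A$, the best subset estimator of size $s$ satisfies $Q(v)\le C\mathcal E(\gamma)$.*

*(ii) For $(X,\beta^*)\in\mathcal D$, the Extreme Lasso with $\lambda=A\sqrt{\mathcal E(2\gamma-2)/s}$ satisfies*
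$$Q(v)\le C\mathcal E(2\gamma-2),\qquad\|\hat\beta-\beta^*\|_1\le C\sqrt{s\,\mathcal E(2\gamma-2)}.$$

*For $K$ large enough, the risks $\mathcal R_q$ are at most $C\mathcal E(\gamma)^{1/(q\wedge\gamma)}$ and $C\mathcal E(2\gamma-2)^{1/(q\wedge\gamma)}$, respectively.*

Part (ii) needs no separate curvature assumption on the loss and no bound on individual entries of $X$.

### 3.2 Limits of Tuning and of the Penalty

**Theorem 3.2 (Lower Bounds for Every Tuning).**

*(i) There is $(X,\beta^*)\in\mathcal D$ such that, with probability tending to one, every Extreme Lasso solution for every $\lambda\ge0$ satisfies*
$$\|v\|_q\ge c\min\Big\{\mathcal E(2\gamma-2)^{1/(q\wedge\gamma)},\ n^{(1-\delta/2)/q}\Big\},\qquad\|\hat\beta-\beta^*\|_1\ge c\sqrt{s\,\mathcal E(2\gamma-2)}.$$

*(ii) There is $(X,\beta^*)\in\mathcal D$ such that, with probability tending to one, every best subset estimator of every size and every folded concave estimator satisfies*
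$$\|v\|_q\ge c\min\Big\{\mathcal E(\gamma)^{1/(q\wedge\gamma)},\ n^{(1-\delta/2)/q}\Big\}.$$

*If $q\le\gamma$, or if $N^{q/\gamma}\le n^{1-\delta}$, each minimum equals its first term and matches Theorem 3.1.*

The bounds hold simultaneously over tuning parameters, so they cover cross-validation and oracle tuning. The second term in each minimum reflects the option of fitting the noise: interpolation has error of order $n^{1/q}$.

The designs contain many irrelevant columns made of spikes. Either the estimator uses them to fit noise at many observations, or it regularizes so strongly that it recovers at most a quarter of the height of the one real extreme event. This alternative is in the spirit of Bellec's noise barrier and large signal bias [9].

### 3.3 Minimax Risk

#### 3.3.1 Subbotin Errors

**Theorem 3.3 (Minimax Rate).** *We have*
$$\mathcal M_q(\mathcal A)\asymp\mathcal M_q(\mathcal D)\asymp\mathcal E(q)^{1/q}.$$
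*The best subset estimator of size $s$ with $\gamma=q$ attains this rate.*

#### 3.3.2 Gaussian Errors

For Gaussian errors we can also bound the constant. The main step converts a predictive density for one observation into an estimate of its mean. Let $\phi_\mu$ be the $N(\mu,1)$ density.

**Lemma 3.2 (From Log Loss to $q$th Power Loss).** *Let $q>2$. For each positive probability density $g$ and each large $a$, there is a rule $T_g$ with $|T_g(y)-y|\le a$ such that, for all $\mu\in\mathbb R$ and $Y\sim\phi_\mu$,*
$$\mathbb E|T_g(Y)-\mu|^q\le(2+o(1))\,a^{q-2}\,\mathrm{KL}(\phi_\mu\|g)+Ca^qe^{-(a-1)^2/2}.$$
*The $o(1)$ term tends to zero as $a\to\infty$, uniformly in $g$ and $\mu$.*

**Theorem 3.4 (Minimax Constant).** *Let $q>2$ and let the errors be $N(0,\sigma^2)$. Put*
$$L_0=\log\frac n{s\log(p/s)},\qquad\alpha=\frac{\log(p/s)}{L_0}\ge1.$$
*Then*
$$(1-o(1))\lfloor\alpha\rfloor\le\frac{\mathcal M_q(\mathcal A)^q}{s\,(2\sigma^2L_0)^{q/2}}\le(1+o(1))\,\alpha.$$
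*The two sides agree asymptotically if $\log p/\log n$ tends to one or to infinity.*

When $p=n^{1+o(1)}$, this is the classical risk of the identity design [5, 11]. In that regime no pattern of correlations or extreme entries makes prediction harder, even at the level of the constant. For larger $p$, the lower bound uses columns that each contain $\lfloor\alpha\rfloor$ spikes.

### 3.4 Comparison with Least Squares

Call $\hat\mu=X\hat\beta$ a *least squares procedure* if $\hat\beta$ depends on $(X,y)$ only through the function $\beta\mapsto\|y-X\beta\|_2^2$. Equivalently, it depends only on $(X^TX,X^Ty,y^Ty)$. Independent randomization is allowed.

This class contains least squares with any fixed penalty, Gaussian posterior means under any fixed prior, and the Dantzig selector. It allows thresholding, least squares refitting and tuning by information criteria. It excludes steps that inspect individual rows, such as $K$-fold cross-validation.

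**Theorem 3.5 (Least Squares Barrier).** *Let the errors be Gaussian. Every least squares procedure satisfies*
$$\sup_{\mathcal D}\mathcal R_q\ge c\sqrt N\qquad\text{if }N^{q/2}\le n^{1-\delta},$$
$$\sup_{\mathcal D}\mathcal R_q\ge c\min\{\sqrt N,\ n^{1/q}\}\qquad\text{if }p\ge n^{1+\delta}.$$
*Both bounds are attained up to constants, by the Lasso or by ordinary least squares.*

This does not conflict with sufficiency. Such a procedure has all the information about $\beta^*$, but it cannot tell which directions correspond to single observations. To avoid fitting noise it must shrink the signal, and a rotation of the rows places all that shrinkage on one observation. The first of these two steps is a bias–variance tradeoff of the kind studied in [12, 13].

## 4. Consequences for Gaussian and Subbotin Errors

### 4.1 Gaussian Errors

Let $q>2$ and $N^{q/2}\le n^{1-\delta}$. Section 3 gives the following orders of worst-case risk over $\mathcal D$, each with the best tuning.

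| Procedure | $\gamma\le q$ | $\gamma\ge q$ |
|---|---|---|
| Best least squares procedure | $N^{1/2}$ | $N^{1/2}$ |
| Extreme Lasso | $L\,(N/L^2)^{1/\gamma}$ | $(NL^{\gamma-2})^{1/q}$ |
| Best subset | $L^{1/2}(N/L)^{1/\gamma}$ | $(NL^{\gamma/2-1})^{1/q}$ |
| Minimax | $L^{1/2}(N/L)^{1/q}$ | $L^{1/2}(N/L)^{1/q}$ |

For $2<\gamma\le q$, the Extreme Lasso has a smaller order of risk than every least squares procedure exactly when $s\log p\gg\log^2n$. The gain is the factor $(N/L^2)^{1/2-1/\gamma}$. In that range its best power is $\gamma=q$, which misses the minimax rate by $L^{1/2-1/q}$. When $N/L\to\infty$, best subset selection is rate optimal only for $\gamma=q$.

The remaining logarithmic loss is not forced by computation. It can be removed by capping residuals, as in the limited translation rules of Efron and Morris [14].

**Corollary 1.** *Let the errors be Gaussian. For sufficiently large constants $A$ and $A'$, minimize*
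$$\|y-X\beta\|_2^2+A\sqrt{\log p}\,\|\beta\|_1\quad\text{subject to}\quad\|y-X\beta\|_\infty\le A'\sqrt L,$$
*dropping the constraint if it is infeasible. This convex estimator attains the minimax rate over $\mathcal D$.*

### 4.2 Subbotin Errors

Let $\theta=\gamma>2$, so that the loss is the negative log-likelihood, and let $q\le\gamma$. The minimax rate is $N^{1/q}$, and best subset selection attains it. The Extreme Lasso has rate $(NL^{1-2/\gamma})^{1/q}$.

In the usual column scaling, its worst-case $\ell_1$ coefficient error has order
$$s\sqrt{\frac{\log p}n}\,(\log n)^{1/2-1/\gamma}.$$
For Gaussian errors the last factor is $(\log n)^{\gamma/2-1}$. Thus the Extreme Lasso does not retain the Lasso's coefficient rate once the predictors themselves may contain extreme values.

## 5. Discussion

The results support the proposal of [1] and locate its limits. In the sparse regimes above, high powers can fit extreme observations polynomially better than any least squares procedure. With Gaussian errors, the appropriate power is set by the norm in which accuracy is wanted. The $\ell_1$ penalty then costs a power of $\log n$ that best subset selection avoids.

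These statements concern fitted values at the observed rows, worst-case designs, and fixed $\gamma$, $q$ and $\theta$. They do not cover new extreme rows or local minima of nonconvex objectives. The two constants in Theorem 3.4 differ by a factor less than two when $\alpha$ is not an integer, and we have not determined the exact value there.

## Appendix A. Proofs for Sections 3 and 4

In all constructions, unused rows and columns of $X$ are zero.

### A.1 Lemma 3.1

Taylor's formula gives
$$D(e,u)+\psi(e)u=\gamma(\gamma-1)u^2\int_0^1(1-t)|e-tu|^{\gamma-2}\,dt.$$
For $(e,u)\ne0$ the integral is positive, continuous and homogeneous of degree $\gamma-2$. This proves (3.1).

For (3.2), let $\epsilon$ have the conditional law. Uniformly in $a\ge2$, it is symmetric and satisfies $\mathbb Ee^{|\epsilon|^\theta/2}\le C$ and $\mathbb P(|\epsilon|\ge1)\ge c$. Moreover $\tau|\epsilon|^\gamma\le c_0(1+|\epsilon|^\theta)$. For $c_0\le1/8$ it follows that
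$$\mathbb Ee^{2\tau|\epsilon|^\gamma}\le1+2\tau\,\mathbb E\big[|\epsilon|^\gamma e^{2\tau|\epsilon|^\gamma}\big]\le e^{C\tau}.$$
Since $D(\epsilon,u)\ge2^{1-\gamma}|u|^\gamma-2|\epsilon|^\gamma$, this proves (3.2) for $|u|\ge u_0$, where $u_0$ is a constant independent of $c_0$.

For $|u|\le u_0$, the bound $D\ge-|\epsilon|^\gamma$ gives
$$e^{-\tau D}\le1-\tau D+\tfrac12\tau^2D^2e^{\tau|\epsilon|^\gamma}.$$
By (3.1) and symmetry, $\mathbb ED\ge cu^2$. Also $D^2\le Cu^2(1+|\epsilon|)^{2\gamma-2}$. Hence $\mathbb Ee^{-\tau D}\le1-c\tau u^2+C\tau^2u^2$, and a small $c_0$ finishes the proof. $\square$

### A.2 Theorem 3.1

Take $a=C_KL^{1/\theta}$ so that $\Omega=\{\|\epsilon\|_\infty\le a\}$ has probability at least $1-n^{-K-1}$. Until the last step we condition on $\Omega$, under which the errors remain independent.

*Best subset selection.* Comparison with $\beta^*$ gives $\sum_iD(\epsilon_i,v_i)\le0$. Hence $\|v\|_\gamma\le2\|\epsilon\|_\gamma$ and $\|v\|_2\le n^2$. Also, $v$ lies in one of at most $p^s$ fixed subspaces of dimension at most $2s$.

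On the ball of radius $n^2$, both $Q$ and $w\mapsto\sum_iD(\epsilon_i,w_i)$ are $n^{C_1}$-Lipschitz for a constant $C_1$. The parts of the subspaces inside this ball have an $n^{-C_1}$-net of size $e^{CN}$, because $n\le p$. For a net point $w$, (3.2) gives
$$\mathbb P\Big(\sum_iD(\epsilon_i,w_i)\le1\Big)\le e^{1-c\tau Q(w)}.$$
By a union bound and $N\ge L$, with probability at least $1-n^{-K-1}$ every net point for which this event occurs has $Q(w)\le CN/\tau$. The net point nearest to $v$ is one of them. Since $N/\tau\asymp\mathcal E(\gamma)$, part (i) follows.

*Extreme Lasso.* Put $\Lambda=\mathcal E(2\gamma-2)/N\ge1$. On $\Omega$,
$$\psi(\epsilon_i)^2\le C\Lambda(1+|\epsilon_i|^\theta).$$
The symmetric variables $\psi(\epsilon_i)$ are therefore sub-Gaussian with variance parameter $C\Lambda$. For large $A$, the value $\lambda=A\sqrt{\Lambda\log p}$ exceeds $2\|X^T\psi(\epsilon)\|_\infty$ with probability at least $1-n^{-K-1}$.

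Write $\Delta=\hat\beta-\beta^*$. Comparison with $\beta^*$ and (3.1) give
$$c\sum_i\big(|\epsilon_i|^{\gamma-2}v_i^2+|v_i|^\gamma\big)\le\frac\lambda2\big(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big)\le3\lambda\sqrt s\,\|v\|_2.\tag{A.1}$$
The second inequality uses (2.2), which applies because the middle term is nonnegative. We also obtain $\|\Delta\|_1\le8\sqrt s\,\|v\|_2$.

For every realization of the errors, comparison with $\beta^*$ and (2.2) give
$$\|\epsilon-v\|_\gamma^\gamma\le\|\epsilon\|_\gamma^\gamma+2\lambda\sqrt s\,\|v\|_2.$$
Since $\lambda\sqrt s\le n$, this implies
$$\|v\|_2\le n^3(1+\|\epsilon\|_\infty).\tag{A.2}$$
In particular, $\|\Delta\|_1\le n^5$ on the event considered above.

It remains to remove the random weights in (A.1). Let $w_i=\mathbf 1\{|\epsilon_i|\ge1\}$, $\pi=\mathbb Ew_i\ge c$, and $h(u)=\min(u^2,1)$. Define
$$Z_R=\sup_{\|\Delta'\|_1\le R}\Big|\sum_i(w_i-\pi)\,h\big((X\Delta')_i\big)\Big|.$$
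The function $h$ is 2-Lipschitz and vanishes at zero. Symmetrization and the contraction principle [15, Theorem 4.12] give, for independent signs $\xi_i$ and $t>0$,
$$\mathbb Ee^{tZ_R}\le\mathbb Ee^{8tR\|X^T\xi\|_\infty}\le2p\,e^{32t^2R^2}.$$
With probability at least $1-n^{-K-1}$, therefore, $Z_R\le CR\sqrt{\log p}$ for all dyadic $R\in[1,2n^5]$. On that event,
$$\pi\sum_ih(v_i)\le\sum_i|\epsilon_i|^{\gamma-2}v_i^2+C\sqrt{\log p}\,(1+\|\Delta\|_1).$$
Combining this with $u^2\le h(u)+|u|^\gamma$ and (A.1) yields
$$Q(v)\le C\lambda\sqrt s\,\big(1+\sqrt{Q(v)}\big).$$
Thus $Q(v)\le Cs\lambda^2$, and both bounds in (ii) follow.

*Risks.* Both estimators always satisfy (A.2). By Cauchy–Schwarz, the exceptional event contributes at most one to $\mathbb E\|v\|_q^q$ when $K$ is large. $\square$

### A.3 Theorem 3.2

Put $x=2\gamma-2$ for part (i) and $x=\gamma$ for part (ii).

*Irrelevant columns.* Choose $m,E,b$ as follows.

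- If $x\le\theta$, take $m=1$, $E=\lfloor(\delta/5)\log p\rfloor$, and $b>0$ with $\mathbb P(|\epsilon_1|\ge b)=0.9$.
- If $x>\theta$, take $m=\lfloor n^{\delta/5}\rfloor$, $E=\lfloor\log p/L\rfloor$, and $b=(\frac12\log m)^{1/\theta}$.

In both cases $(2m+1)^E\le p^{\delta/4}$. Also, $G:=Eb^x$ tends to infinity and satisfies $sG\asymp\mathcal E(x)$.

Form $B=\lceil n^{1-\delta/2}/E\rceil\ge sn^{\delta/2}$ disjoint blocks of rows, each made of $E$ cells of $m$ rows. For each block, include every column that is supported on the block, has entries in $\{0,\pm E^{-1/2}\}$, and has at most one nonzero entry per cell. These columns have true coefficient zero. The construction so far uses $o(n)$ rows and $o(p)$ columns.

In each cell containing an error with $|\epsilon_i|\ge b$, mark one such row. A cell is marked with probability at least $0.9$; in the second case this follows from $\mathbb P(|\epsilon_1|\ge b)=m^{-1/2+o(1)}$. By Markov's inequality, a block has at least $E/2$ marked rows with probability at least $0.8$. By independence, at least $B/2$ blocks have this property with probability tending to one.

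*Relevant columns.* For a small constant $\eta$, put
$$d=\lfloor\eta G\rfloor,\qquad H=(sd)^{1/\gamma},\qquad\omega^2=d+H^2/s^2\in[d,2d].$$
Take new disjoint row sets $I_1,\dots,I_s$ of size $d$, and one further row, labeled $0$. Call these the signal rows; there are $o(n)$ of them. Set
$$X_j=\omega^{-1}\big(\mathbf 1_{I_j}+(H/s)e_0\big),\qquad\beta_j^*=\omega\qquad(1\le j\le s).$$
The mean response is $1$ on each $I_j$ and $H$ on row $0$. Since $\|X\Delta\|_2^2\ge\|\Delta_S\|_2^2/2$ for all $\Delta$, the pair belongs to $\mathcal D$.

With probability tending to one,
$$\sum_{i\text{ a signal row}}|y_i|^\gamma\le C_0\,sd,\tag{A.3}$$
where $C_0$ does not depend on $\eta$. We work on this event and the preceding one. The rest of the argument is deterministic.

Fix any estimator covered by the theorem. Call a block *open* if at least $E/4$ of its marked rows have $|v_i|\le b/2$.

*Case 1: fewer than $s$ blocks are open.* At least $B/2-s\ge B/4$ blocks then have at least $E/4$ rows with $|v_i|>b/2$. Hence
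$$\|v\|_q^q\ge cBE\ge cn^{1-\delta/2}.$$
Columns have norm at most one, so the $\ell_1$ norm of the coefficients of a block is at least the $\ell_2$ norm of its fitted values. Therefore
$$\|\hat\beta-\beta^*\|_1\ge B\sqrt E\,b/16\ge s\sqrt G,$$
because $B\ge sn^{\delta/2}$ and $b$ is at most a power of $L$. The required bounds hold.

*Case 2: at least $s$ blocks are open.* In an open block, consider the column $u$ equal to $\operatorname{sign}(\epsilon_i)/\sqrt E$ on the marked rows with $|v_i|\le b/2$, and zero elsewhere. On those rows the residual $r_i=\epsilon_i-v_i$ has the sign of $\epsilon_i$ and size at least $b/2$. Consequently
$$u^T\psi(r)\ge c\sqrt E\,b^{\gamma-1}.\tag{A.4}$$
Moreover, increasing the coefficient of $u$ by $z_0=b\sqrt E/2$ lowers the loss by at least $G_0=(E/4)(b/2)^\gamma$.

Put $t_j=\hat\beta_j/\omega$ for $j\le s$. We claim that $\|t\|_1\le s/4$ when $\eta$ is small. Constants in the proof of this claim do not depend on $\eta$.

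For the Extreme Lasso, the optimality conditions and (A.4) give $\lambda\ge c\sqrt G$. Setting all relevant coefficients to zero cannot improve the objective, so (A.3) gives $\lambda\omega\|t\|_1\le C_0sd$. Thus $\|t\|_1\le C\sqrt\eta\,s$, which proves the claim for part (i).

For part (ii), we first show that
$$\sum_j\min(|t_j|,1)\le C\sqrt\eta\,s.\tag{A.5}$$
For a best subset estimator, delete its $\|t\|_0$ relevant columns and make the improvement above in the same number of open blocks. This is feasible, so $\|t\|_0G_0\le C_0sd$, which implies (A.5).

A folded concave penalty is subadditive, so optimality forces $\mathcal P(z_0)\ge G_0$. Hence $\mathcal P(z)\ge G_0\min(z/z_0,1)$ for all $z\ge0$. Setting the relevant coefficients to zero shows that $\sum_j\mathcal P(\omega|t_j|)\le C_0sd$. Since $\omega/z_0\ge c\sqrt\eta$, (A.5) follows again.

For either estimator, the loss on the signal rows is no larger than that of the zero fit. The triangle inequality and (A.3) therefore give $\|t\|_\gamma^\gamma\le2^\gamma C_0s$. Applying Hölder's inequality to the indices with $|t_j|>1$, we obtain
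$$\|t\|_1\le C\sqrt\eta\,s+(C\sqrt\eta\,s)^{1-1/\gamma}(Cs)^{1/\gamma}\le s/4$$
for small $\eta$. This proves the claim.

The fitted value on row $0$ is $H\sum_jt_j/s\le H/4$. At least $s/2$ of the $t_j$ are at most $1/2$, so at least $sd/2$ other rows have error at least $1/2$. Since $sd\asymp\mathcal E(x)$,
$$\|v\|_q\ge c\max\{\mathcal E(x)^{1/\gamma},\mathcal E(x)^{1/q}\},\qquad\|\hat\beta-\beta^*\|_1\ge\tfrac34s\omega\ge c\sqrt{s\,\mathcal E(x)}.$$

The last assertion of the theorem holds because $\mathcal E(x)/N$ is a fixed power of $\log n$. $\square$

### A.4 Theorem 3.3

The upper bound is Theorem 3.1(i) with $\gamma=q$.

We use the following observation here and in A.7. Suppose that the nonzero columns of $X$ form $s$ groups supported on disjoint blocks of rows. Suppose that they have unit norm, with inner products at most $1/6$ in absolute value within a group. If $S$ contains one column from each group, then (2.2) holds, because on its cone
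$$\sqrt s\,\|X\Delta\|_2\ge\langle X_S\operatorname{sign}(\Delta_S),X\Delta\rangle\ge\|\Delta_S\|_1-\tfrac16\|\Delta_{S^c}\|_1\ge\tfrac12\|\Delta_S\|_1.\tag{A.6}$$

For a small constant $c_1$, choose
$$(E,b)=\begin{cases}(\lceil\log p\rceil,\ c_1),&q\le\theta,\\(\lceil\log p/L\rceil,\ c_1L^{1/\theta}),&q>\theta.\end{cases}$$
Form $s$ blocks, each with $E$ cells of $m=\lfloor n/(sE)\rfloor\ge n^{\delta/2}$ rows. A word in $\{1,\dots,m\}^E$ selects one row from each cell of a block.

At most $2^Em^{5E/6}$ words agree with a given word in more than $E/6$ places. Greedy selection thus gives at least $(m^{1/6}/2)^E\ge p^{\delta/13}$ words with pairwise agreement at most $E/6$. Keep $M=\lceil p^{\delta/13}\rceil\le p/s$ of them, and use their normalized indicators as the columns of each block.

Independently in each block, choose a column uniformly and give it coefficient $b\sqrt E$. By (A.6), all resulting pairs lie in $\mathcal D$. Comparing with the law of pure noise, the mutual information between one block's choice and the data is at most
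$$E\big(\mathbb E|\epsilon_1+b|^\theta-\mathbb E|\epsilon_1|^\theta\big)\le CE(b+b^\theta)\le\tfrac14\log M.$$
By Fano's inequality, any rule misidentifies that choice with probability at least $1/2$. Distinct block means are at least $bE^{1/q}$ apart in $\ell_q$. Summing over blocks, the Bayes value of $\mathbb E\|v\|_q^q$ is at least $2^{-q-1}sEb^q\asymp\mathcal E(q)$. $\square$

### A.5 Lemma 3.2

Translate so that $g$ has median zero. Put $b=|\mu|$, $\mathcal K=\mathrm{KL}(\phi_\mu\|g)$, and $Y=\mu+Z$. Pinsker's inequality, applied to a half-line, gives
$$\min(b^2,1)\le C\mathcal K.\tag{A.7}$$
Define
$$F=\{y:|y|\le a,\ g(y)\le a^{2q}\phi_0(y)\},\qquad T_g(y)=y\,\mathbf 1\{y\notin F\}.$$
Then $|T_g(y)-y|\le a$, and the risk equals
$$b^q\,\mathbb P(Y\in F)+\mathbb E\big[|Z|^q\mathbf 1\{Y\notin F\}\big].$$

*Suppose $b<1$.* The first term is at most $C\mathcal K$. For the second, the event $Y\notin F$ is covered by three events.

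1. The event $|Y|>a$ contributes at most $Ca^qe^{-(a-1)^2/2}$.
2. The event that $|Y|\le a$ and $g(Y)\ge a^q\phi_\mu(Y)$ has probability at most $Ca^{-q}\mathcal K$, because $\int(\sqrt g-\sqrt{\phi_\mu})^2\le\mathcal K$. On it $|Z|\le a+1$, so it contributes at most $C\mathcal K$.
3. The event $\phi_\mu(Y)>a^q\phi_0(Y)$ implies $b|Z|\ge1$. It contributes at most $b^2\mathbb E|Z|^{q+2}\le C\mathcal K$.

*Suppose $b\ge1$.* Now $\mathcal K\ge c$, so the second term is at most $C\mathcal K$. If $b\le\log a$, the first is at most $C(\log a)^q\mathcal K$.

For $b>\log a$, put $\xi=1/\log a$ and
$$F'=F\cap\{y:|y-\mu|\le\xi b\},\qquad\pi=\mathbb P(Y\in F').$$
Markov's inequality gives $b^q\,\mathbb P(Y\in F\setminus F')\le C(\log a)^q\mathcal K$. The set $F'$ is empty unless $b\le a/(1-\xi)$, so assume this bound. If $\pi<a^{-q}$, then $b^q\pi\le C\mathcal K$.

Otherwise, note that $\int_{F'}g\le a^{2q}e^{-(1-\xi)^2b^2/2}$. Data processing gives
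$$\mathcal K\ge\pi\log\frac\pi{\int_{F'}g}-\pi\ge\pi\Big(\frac{(1-\xi)^2b^2}2-3q\log a-1\Big)=(1-o(1))\frac{\pi b^2}2.$$
Hence $b^q\pi\le(2+o(1))a^{q-2}\mathcal K$. All other multiples of $\mathcal K$ above are $o(a^{q-2})\mathcal K$, since $q>2$. $\square$

### A.6 Theorem 3.4

Take $\sigma=1$ and put $N_0=s\log(p/s)=s\alpha L_0$. By (2.1), $N_0\asymp N$ and $L_0\asymp L$.

*Upper bound.* We use Gaussian sample splitting as in [16] and the chain rule for a mixture density as in [17]. Fix $\eta>0$ and draw $\zeta\sim N(0,I_n)$. The vectors $y'=y+\zeta/\eta$ and $y''=y-\eta\zeta$ are independent, and both have mean $\mu$.

By Theorem 3.1(i) with $\gamma=2$, best subset selection on $y'$ gives a pilot fit within Euclidean distance $C_\eta\sqrt N$ of $\mu$, except with probability $n^{-2}$. Consider all means $X\beta$ with $\|\beta\|_0\le s$ that lie this close to the pilot. They have a $\sqrt s$-net $\mathcal N$ with
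$$\log|\mathcal N|\le\log\binom ps+s\log\big(1+2C_\eta\sqrt{\log p}\big)=(1+o(1))N_0.$$

Condition on $y'$. Divide $y''$, $\mu$ and $\mathcal N$ by $\sqrt{1+\eta^2}$, keeping the same notation. Let $\mathbb Q$ be the uniform mixture of $N(\nu,I_n)$ over $\nu\in\mathcal N$. Let $g_i$ be its conditional density for coordinate $i$, given $y''_1,\dots,y''_{i-1}$. When the pilot succeeds, comparison with the nearest mixture component gives
$$\sum_i\mathbb E\,\mathrm{KL}(\phi_{\mu_i}\|g_i)=\mathrm{KL}\big(N(\mu,I_n)\,\|\,\mathbb Q\big)\le\log|\mathcal N|+\frac s2\le(1+o(1))N_0.$$

Set $\hat\mu_i=T_{g_i}(y_i'')$ with $a^2=2(1+\eta)L_0$. Since $g_i$ is independent of $y_i''$, Lemma 3.2 gives
$$\mathbb E\|v\|_q^q\le(2+o(1))a^{q-2}N_0+Cna^qe^{-(a-1)^2/2}.$$
The last term is $o(N_0)$, because $n=N_0e^{L_0}$. Pilot failure contributes at most $n^{-2}\cdot Cna^q=o(1)$. Undoing the scaling multiplies the bound by $(1+\eta^2)^{q/2}$. Letting $\eta\downarrow0$ gives
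$$\mathcal M_q(\mathcal A)^q\le(1+o(1))\,2N_0(2L_0)^{q/2-1}=(1+o(1))\,\alpha s(2L_0)^{q/2}.$$

*Lower bound.* We embed independent copies of the classical single-spike prior [11]. Put $E=\lfloor\alpha\rfloor$ and $m=\lfloor e^{L_0}\rfloor$. Form $s$ blocks of $E$ cells of $m$ rows. In each block, include as a column the indicator of every choice of one row per cell. This is possible because $sEm\le n$ and $sm^E\le p$. Any vector with one spike of height $b$ in each cell is then a combination of $s$ columns.

Place the spikes independently and uniformly, with $b=\sqrt{2(1-\eta)\log m}$. In one cell, let $J$ be the true position and let $\pi_i$ be the posterior probabilities. The largest of the other observations is $(1+o_P(1))\sqrt{2\log m}$, so
$$\pi_J\le\exp\Big(by_J-b\max_{i\ne J}y_i\Big)\longrightarrow0\quad\text{in probability}.$$
Write
$$\min_t\big\{\pi|b-t|^q+(1-\pi)|t|^q\big\}=\pi b^q\kappa(\pi).$$
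Here $0\le\kappa\le1$, and $\kappa(\pi)\to1$ as $\pi\to0$. The Bayes risk of the cell is
$$b^q\,\mathbb E\sum_i\pi_i\kappa(\pi_i)=b^q\,\mathbb E\kappa(\pi_J)=(1-o(1))b^q.$$
Sum over the $sE$ cells and let $\eta\downarrow0$.

Finally, $\log p/\log n\to1$ implies $\alpha\to1$, and $\log p/\log n\to\infty$ implies $\alpha\to\infty$. In either case $\lfloor\alpha\rfloor/\alpha\to1$. $\square$

### A.7 Theorem 3.5

Take unit error variance and let $R=\sup_{\mathcal D}\mathcal R_q$, which we may assume finite. We show that, for $1\le t\le n^{\delta/2}$,
$$R\ge c\min\Big\{\sqrt{s\log(ept/n)},\ n^{1/q}/\sqrt t\Big\}.\tag{A.8}$$
The two lower bounds follow by taking $t=n^{\delta/q}$ and $t=1$, respectively.

*One block.* Put $m=\lfloor n/s\rfloor$, $M=\lfloor p/s\rfloor$, and $a^2=\frac23\log(ept/n)\le m$. Draw $u_1,\dots,u_M$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Since $m/\log p\to\infty$, Hoeffding's inequality shows that all their pairwise inner products are at most $1/6$ in absolute value, with probability tending to one.

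Given these vectors, let $z=au_J+\epsilon$ with $J$ uniform. Its density is
$$f(z)=\frac1M\sum_j\phi(z-au_j),$$
where $\phi$ is the standard Gaussian density on $\mathbb R^m$. Let $h(z)=\mathbb E[au_J\mid z]$. Let $\bar f$ and $\bar h$ be the corresponding density and posterior mean when $u_J$ is replaced by a vector $u$ uniform on the whole cube. Jensen's inequality and a direct calculation give
$$\bar f\ge e^{-a^2/2}\phi,\qquad\bar h_i(z)=\frac a{\sqrt m}\tanh\Big(\frac{az_i}{\sqrt m}\Big).$$
In particular, $\int f\|\bar h\|_2^2\le(a^4/m^2)(m+a^2)\le2a^4/m$.

For fixed $z$, both $f-\bar f$ and
$$W:=f\,(h-\bar h)=\frac1M\sum_j(au_j-\bar h)\,\phi(z-au_j)$$
are averages of independent centered terms. Separating the cases $f\ge\bar f/2$ and $f<\bar f/2$, and using $\|h-\bar h\|_2\le2a$, gives
$$f\|h-\bar h\|_2^2\le\frac{2\|W\|_2^2+8a^2(f-\bar f)^2}{\bar f}.$$
Taking expectations over $u_1,\dots,u_M$ yields
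$$\mathbb E\int f\|h-\bar h\|_2^2\le\frac{16a^2}M\int\frac{\mathbb E_u\,\phi(z-au)^2}{\bar f(z)}\,dz\le\frac{16a^2e^{3a^2/2}}M.$$
By Markov's inequality, we can therefore fix vectors that satisfy the inner product bound and
$$\mathbb E\|h(z)\|_2^2\le Ca^4st/n.\tag{A.9}$$

*The design.* Use these vectors as the columns in each of $s$ disjoint blocks. Independently in each block, give a uniformly chosen column the coefficient $a$. By (A.6), every resulting pair lies in $\mathcal D$. Every mean vector has the same norm $\rho=a\sqrt s$.

Let $\tilde\mu=\mathbb E[\mu\mid y]$. By (A.9), (2.1) and $t\le n^{\delta/2}$,
$$\mathbb E\|\tilde\mu\|_2^2\le C\rho^4t/n\le\rho^2/2.$$
Since $\mathbb E\langle\hat\mu,\mu\rangle=\mathbb E\langle\hat\mu,\tilde\mu\rangle$, we have
$$\rho^2-\mathbb E\|\tilde\mu\|_2^2=\mathbb E\langle v,\tilde\mu\rangle-\mathbb E\langle v,\mu\rangle.\tag{A.10}$$
By Cauchy–Schwarz and $\|v\|_2\le n^{1/2-1/q}\|v\|_q$, the first term on the right is at most $CR\rho^2\sqrt t\,n^{-1/q}$.

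*Rotation.* Fix $\beta^*$ in the support of the prior, and choose an orthogonal matrix $U$ with $U\mu=\rho e_1$. The pair $(UX,\beta^*)$ also lies in $\mathcal D$, and its response has the law of $Uy$.

A least squares procedure returns the same coefficients on $(UX,Uy)$ as on $(X,y)$. Its error in the rotated problem is therefore $Uv$, whose first coordinate is $\langle v,\mu\rangle/\rho$. It follows that $\mathbb E_{\beta^*}|\langle v,\mu\rangle|\le R\rho$. Averaging over the prior and substituting in (A.10) gives
$$\rho^2/2\le CR\rho^2\sqrt t\,n^{-1/q}+R\rho,$$
which proves (A.8).

*Attainment.* The Lasso has risk at most $C\sqrt N$ by Theorem 3.1(ii) with $\gamma=2$. The error of ordinary least squares is an orthogonal projection of $\epsilon$. Its coordinates are centered Gaussian with variance at most one, so its risk is at most $Cn^{1/q}$. $\square$

### A.8 Corollary 1

Choose $A'$ so that $\beta^*$ is feasible on the event $\Omega$ of A.2. The proof of Theorem 3.1(ii) uses optimality only through comparison with $\beta^*$. With $\gamma=\theta=2$, it gives $\|v\|_2^2\le CN$ with probability at least $1-n^{-K}$. On the same event, the constraint gives $\|v\|_\infty\le2A'\sqrt L$. Hence
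$$\|v\|_q^q\le\|v\|_\infty^{q-2}\|v\|_2^2\le CNL^{q/2-1}.$$
The estimator always satisfies (A.2), so the exceptional event is negligible for large $K$. $\square$
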